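# How Much Power Must a Battery Fleet Withhold? Near-Optimal Realizability Cuts for Batteries That Differ Only in Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery fleet can be scheduled with a linear composite model, although no element may charge and discharge at once, if some power is withheld as a reserve. The existing guarantee withholds the rating of the largest element. This paper asks for the smallest reserve that any disaggregation policy allows as the control step and the energy buffer shrink. We consider symmetric power limits, a common power-to-energy ratio, common efficiencies, equal initial normalized states of energy, and scheduling steps shorter than a full discharge. We give a closed-form function $\Lambda$ of the ratings and efficiencies, and prove that the smallest reserve lies between $\Lambda$ and $3\Lambda$. Computing it exactly is NP-hard. For one large element among sufficiently small ones, the reserve scales with the square of its share of fleet power, so the existing cut can be conservative by an unbounded factor. A controller that needs no forecasts attains a reserve of $4\Lambda$, with an energy buffer 1.5 times the existing one, for every fleet size and horizon. In a 250 MW example, it lowers the reserve from 10 MW to 0.88 MW, against a lower bound of 0.81 MW.

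## I. Introduction

A virtual power plant may combine a few utility-scale batteries with thousands of residential units. System-level optimization needs a compact model of such a fleet, and the elements must be able to deliver every schedule that the model permits.

Compact models have been built from inner approximations of Minkowski sums [3], from consistent dispersions of aggregate energy [4], and from discharge and recovery curves [5]. With conversion losses, a further difficulty is the non-convex complementarity constraint, which forbids an element from charging and discharging at once. This constraint can be dropped under conditions on prices [6], or avoided by a convex restriction that becomes more conservative over longer horizons [7].

The closest work lets some elements charge while others discharge. Elsaadany, Almassalkhi and Tindemans [2] showed that a priority stack controller (PSC) then realizes a linear model of identical elements. Elsaadany and Almassalkhi [1] extended this result to unequal ratings. Their model gives up an energy buffer and a power reserve equal to the largest rating. A similar margin of one item appears in lotteries over indivisible projects [8].

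The buffer vanishes under faster control, but the reserve does not. Adding a 10 MW battery to a residential fleet therefore adds almost no power to the model of [1]. To our knowledge, it has not been asked how much of this loss is unavoidable.

This paper answers that question for the fleets of [1], under the assumptions listed in Section II. The contributions are:

1. We characterize the reserves that some policy can support, and determine the smallest within a factor of 3 by a closed formula.
2. We give a real-time controller whose reserve is within a factor of 4 of the smallest. The factor tends to 1 when nearly all fleet power comes from elements much smaller than the reserve.
3. We prove that computing the smallest reserve exactly is NP-hard.

Section II defines the model. Section III develops the bounds and the controller. Section IV evaluates them on example fleets, and Section V concludes.

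## II. Composite Battery Modeling

We use the model of [1] in normalized form, with the reserve as a free parameter.

### A. Battery Elements

The fleet has $N$ elements. Control steps $l$ have duration $\delta t$, and scheduling steps $k=0,\dots,K-1$ have a fixed duration $\Delta t=M\delta t$. We assume the following throughout.

1. **Symmetric power limits:** element $i$ has rating $p_i>0$ in both directions.
2. **Common power-to-energy ratio:** its energy capacity is $p_i/\alpha$.
3. **Common efficiencies:** these are $\eta_\mathrm{c},\eta_\mathrm{d}\in(0,1]$.
4. **Short scheduling step:** $\alpha\Delta t<\eta_\mathrm{d}$, so a full element cannot empty in one scheduling step.

The first three are the assumptions of [1]. The fourth serves the necessary conditions and is not needed by the controller. Write

$$W=\sum_i p_i,\qquad p_{\max}=\max_i p_i,\qquad p(S)=\sum_{i\in S}p_i,$$

$$a=\delta t\,\alpha\eta_\mathrm{c},\qquad b=\frac{\delta t\,\alpha}{\eta_\mathrm{d}},\qquad \tilde\varepsilon=a+b,\qquad \kappa=\frac{\tilde\varepsilon}{a}=1+\frac1{\eta_\mathrm{c}\eta_\mathrm{d}}.$$

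Thus $a\le b$ and $\kappa\ge2$.

Element $i$ charges at power $p_ic_i$ and discharges at power $p_id_i$, where $c_i,d_i\in[0,1]$ and $c_id_i=0$. Its normalized state of energy (SOE) $\tilde E^i$ must stay in $[0,1]$. In one control step, this SOE changes by

$$v_i=ac_i-bd_i. \tag{1}$$

### B. Composite Battery

A *command* is a pair $(P_\mathrm{c},P_\mathrm{d})$ of nonnegative powers. It is *one-sided* if one of them is zero. An *allocation* of the command is a choice of $(c_i,d_i)$ as above with $\sum_ip_ic_i=P_\mathrm{c}$ and $\sum_ip_id_i=P_\mathrm{d}$. Element $i$ leaves $p_i(1-c_i-d_i)$ of its rating *unused*. These amounts sum to $W-P_\mathrm{c}-P_\mathrm{d}$.

Every allocation changes the composite SOE $\tilde E=\sum_ip_i\tilde E^i/W$ by

$$\bar v=\frac1W\sum_ip_iv_i=\frac{aP_\mathrm{c}-bP_\mathrm{d}}{W}. \tag{2}$$

The composite model with reserve $R\in[0,W]$ and buffer $\zeta$ is

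$$\begin{aligned}
&\tilde E[k+1]=\tilde E[k]+M\bar v[k], && 0\le k<K,\\
&P_\mathrm{c}[k],P_\mathrm{d}[k]\ge0,\quad P_\mathrm{c}[k]+P_\mathrm{d}[k]\le W-R, && 0\le k<K,\\
&\zeta\le\tilde E[k]\le1-\zeta, && 0\le k\le K.
\end{aligned} \tag{3}$$

Since $\tilde E$ is linear within a scheduling step, the last constraint also holds at every control step. A dispatch is *realizable* if its commands can be allocated at every control step with all element SOEs in $[0,1]$.

**Definition 1 (Admissible Reserve).** A reserve $R$ is *admissible* if, for each $\zeta>0$, there is an $M$ such that every dispatch satisfying (3), over any horizon, is realizable from $\tilde E^i(0)=\tilde E[0]$. The infimum of the admissible reserves is $R^\star$.

The definition allows any policy, including one that knows the whole dispatch in advance.

The PSC fills the charging command from the lowest SOE upward and the discharging command from the highest SOE downward. We use the following known facts.

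**Property 1 (PSC [1, Propositions 1–2, Theorem 1]).** The PSC produces an allocation if $P_\mathrm{c}+P_\mathrm{d}\le W-p_{\max}$, and trivially also for a one-sided command of size at most $W$. It preserves the bound $\max_{i,j}|\tilde E^i-\tilde E^j|\le\tilde\varepsilon$. If this bound holds initially and $\tilde\varepsilon<1/2$, the PSC realizes (3) with $R=p_{\max}$ and $\zeta=\tilde\varepsilon$. In particular, $p_{\max}$ is admissible.

## III. Reserve Requirements for Disaggregation

We first reduce admissibility to a condition on single commands. We then derive a lower bound and build allocations that nearly match it.

### A. Necessary and Sufficient Condition

**Definition 2 (Balanced Command).** A *lottery* is a random allocation with finitely many outcomes. A command is *balanced* if some lottery over its allocations has $\mathbb E v_i=\bar v$ for every $i$.

Balance does not depend on $\delta t$. It is preserved when a command is multiplied by a factor in $[0,1]$.

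**Proposition 1 (Characterization).** A reserve $R$ is admissible if and only if every command with $P_\mathrm{c}+P_\mathrm{d}=W-R$ is balanced. The admissible reserves form the interval $[R^\star,W]$.

*Proof.* See Appendix A.

Replacing a mixture by fast switching is a standard idea in mixed-integer control [9]. The independence of the horizon comes from a theorem of Bárány and Grinberg [10].

### B. Lower Bound on the Reserve

Suppose the fleet charges at nearly full power while also discharging a little. A large element cannot join the discharging group, because the others could not cover the charging command. It must therefore charge below its rating, or it will fill before the rest of the fleet. The reserve has to cover this unused rating.

Let $H_j$ be the total rating of the elements with $p_i\ge p_j$, and define

$$\boxed{\;\Lambda=\max_j\frac{\kappa\,p_jH_j}{W+(\kappa-1)H_j}\;} \tag{4}$$

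**Proposition 2 (Necessary Reserve).** Every admissible reserve satisfies $R\ge\Lambda$. If $\eta_\mathrm{c}\eta_\mathrm{d}<1$ and realizability is weakened so that only the net power $P_\mathrm{c}-P_\mathrm{d}$ must be matched at each control step, then $R\ge\Lambda/2$ is still necessary.

*Proof.* See Appendix B.

Formula (4) also limits how much power large elements can hold. Let $T(x)=\sum_{p_i>x}p_i$. Applying (4) to the smallest rating above $x$, if there is one, gives

$$T(x)\,\bigl(\kappa(x-\Lambda)+\Lambda\bigr)\le\Lambda W\qquad\text{for all }x\ge0. \tag{5}$$

### C. Size-Aware Stack Controller (SSC)

Fix a threshold $\theta>0$ with $T:=T(\theta)<W$. An element is *small* if $p_i\le\theta$ and *large* otherwise. With $(x)_+=\max\{x,0\}$, define

$$R_\theta=\Lambda+\theta+\frac{T}{W-T}\bigl(\kappa\Lambda-(\kappa-1)\theta\bigr)_+. \tag{6}$$

The last term vanishes for $\theta\ge2\Lambda$.

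The *main* direction of a command is discharging if $\bar v\le0$ and charging otherwise. The other direction is the *counter* direction. Let $m,n$ be the counter and main powers, and let $\mu,\nu$ be the corresponding full-power SOE steps:

$$(m,n,\mu,\nu)=\begin{cases}(P_\mathrm{c},P_\mathrm{d},a,b),&\bar v\le0,\\ (P_\mathrm{d},P_\mathrm{c},b,a),&\bar v>0.\end{cases}$$

Set

$$\sigma=W-m-n,\qquad X=m+\theta,\qquad q=\nu-|\bar v|=\frac{\tilde\varepsilon m+\nu\sigma}{W}. \tag{7}$$

Because $\nu n\ge\mu m$ and $\mu,\nu\ge a$,

$$0\le q\le\nu,\qquad \frac q\nu\le\frac{\kappa m+\sigma}{W},\qquad n\ge\frac{m+n}{\kappa}. \tag{8}$$

An element *follows* if it runs in the main direction at the fraction $|\bar v|/\nu$ of its rating. It then has $v_i=\bar v$ and leaves $p_iq/\nu$ unused.

Given a set $S$ of large elements with $p(S)\le X$, assign power as follows.

- **(R1)** Every element with $p_i>X$ follows.
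- **(R2)** The elements of $S$ run in the counter direction at the fraction $\min\{1,m/p(S)\}$ of their ratings.
- **(R3)** All other large elements run in the main direction at full power.
- **(R4)** The PSC distributes the residual command among the small elements.

**Proposition 3 (Guaranteeing Complementarity).** If $R_\theta\le\sigma\le W-\kappa T$, then (R1)–(R4) give an allocation for every such $S$. The residual command either has total at most $W-T-\theta$, or is one-sided and has size at most $W-T$.

*Proof.* See Appendix C.

Let $e_i=\tilde E^i-\tilde E$ be the *deviation* of element $i$. Rule (R1) leaves it unchanged, and rule (R3) moves it by $q$ in the main direction. Rule (R2) moves it by $J_S-q$ in the counter direction, where

$$J_S=\nu+\mu\min\{1,m/p(S)\}. \tag{9}$$

Algorithm 1 keeps the deviations bounded by choosing $S$ with the first-fit rule of bin packing [11].

**Algorithm 1: Size-Aware Stack Controller (SSC)**

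Place the large elements in a queue, in any order. At each control step:

1. Compute (7) and the deviations. Set $S=\emptyset$.
2. If $Tq\le\nu(\sigma-\theta)$, let every large element follow, apply (R4), and go to step 5.
3. Otherwise, scan the queue from the front. Element $i$ is a *candidate* if $e_i<0$ and the counter direction is charging, or if $e_i>0$ and it is discharging. Add a candidate to $S$ whenever $p(S)+p_i\le X$.
4. Apply (R1)–(R4).
5. Update the SOEs. Move to the back of the queue every element of $S$, and every large element for which $\operatorname{sign}(e_i)\in\{-1,0,1\}$ changed.

The SSC uses no future commands and takes $O(N\log N)$ operations per step. With no large elements, it reduces to the PSC.

### D. Composite Battery Model with Near-Optimal Reserve

The first theorem locates the smallest reserve. The second gives a model for real-time use.

**Theorem 1 (Smallest Reserve).** Under Assumptions 1–4:

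(a) Every fleet satisfies
$$\Lambda\le R^\star\le\min\{3\Lambda,\;p_{\max}\}.$$

(b) If all elements but one have rating at most $\theta$, then $R^\star\le\Lambda+\theta$.

(c) Identical elements give $R^\star=\Lambda$. The constant 3 in (a) cannot be replaced by any constant below 2.

(d) For any fixed rational efficiencies, deciding whether $R^\star\le R$, given rational ratings and $R$, is NP-hard.

*Proof.* See Appendix D.

**Theorem 2 (Real-Time Composite Model).** Under Assumptions 1–3, let $\theta>0$ satisfy

$$(2\kappa+1)\,T(\theta)\le W, \tag{10}$$

and suppose $\max_{i,j}|\tilde E^i(0)-\tilde E^j(0)|\le\tilde\varepsilon$. Then the SSC realizes every dispatch satisfying (3) with

$$R=R_\theta,\qquad \zeta=\tfrac32\tilde\varepsilon.$$

The choice $\theta=3\Lambda$ always satisfies (10) and gives $R_\theta=4\Lambda$.

*Proof.* See Appendix E.

**Remark (Choice of Threshold).** In practice, one minimizes (6) subject to (10) and keeps the PSC if $p_{\max}$ is smaller. Since $R^\star\ge\Lambda$,

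$$\frac{R_\theta}{R^\star}\le1+\frac\theta\Lambda+\frac{\kappa T}{W-T}.$$

The reserve of the SSC is thus asymptotically optimal when $\theta/\Lambda\to0$ and $T/W\to0$.

**Remark (Other Power Regions).** A convex set of commands containing $(0,0)$, $(W-R,0)$ and $(0,W-R)$ contains the triangle in (3). Hence no other fixed convex power region that permits idling can offer more than $W-R^\star$ in both directions with a vanishing buffer.

## IV. Numerical Results

This section evaluates formulas (4) and (6). The values are proved bounds, not simulation results.

### A. Utility-Scale and Residential Elements

Each fleet in Table I has $W=250$ MW and $\eta_\mathrm{c}=\eta_\mathrm{d}=0.95$. All power not listed comes from 5 kW units. We take $\theta=5$ kW, which satisfies (10) in every row.

**Table I. Reserves in MW**

| Large elements | PSC [1] | SSC, $R_\theta$ | Lower bound, $\Lambda$ |
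|---|---:|---:|---:|
| Four 5 MW | 5.00 | 0.92 | 0.77 |
| One 10 MW | 10.00 | 0.88 | 0.81 |
| One 10 MW and ten 2 MW | 10.00 | 1.04 | 0.81 |
| One 40 MW | 40.00 | 16.07 | 11.46 |

In the second and fourth rows, Theorem 1(b) places $R^\star$ within 5 kW of $\Lambda$. The larger buffer can be offset by faster control: the SSC at $\delta t=40$ s has the same buffer as the PSC at 60 s. Only constants change in (3), so the scheduling problem keeps its size.

### B. Scaling with Fleet Size

Since $p_jH_j\le\sum_ip_i^2$, Theorem 1 gives

$$\frac{R^\star}{W}\le3\kappa\sum_i\Bigl(\frac{p_i}{W}\Bigr)^2.$$

The unavoidable relative loss is therefore at most a constant times the sum of squared power shares. The model of [1] loses the largest share itself.

For power-law ratings $p_i=(N/i)^{1/\gamma}$ with fixed $\gamma>1$, we have $W=\Theta(N)$ and $H_j=\Theta(jp_j)$. Hence

$$R^\star=\Theta\bigl(\max\{1,N^{2/\gamma-1}\}\bigr),\qquad p_{\max}=N^{1/\gamma}.$$

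The smallest reserve stays bounded exactly when $\gamma\ge2$, whereas the reserve of [1] diverges for every $\gamma$.

## V. Conclusion

For batteries with symmetric limits that differ only in size, the power that the linear composite model must withhold is given by (4) within a factor of 3. It can be smaller than the largest rating by an arbitrarily large factor. Adding a queue for large elements to the priority stack attains a factor of 4 in real time. The worst-case ratio $R^\star/\Lambda$ lies between 2 and 3, and we have not determined it. The smallest reserve for unequal durations or efficiencies is not addressed here.

## VI. AI Usage Disclosure

The results, proofs and text of this paper were produced by an AI system.

## Appendix

### A. Proof of Proposition 1

We first record a compactness fact. The vector $Mv$ of an allocation does not depend on $M$. By Carathéodory's theorem, a lottery can be reduced to at most $N+1$ of its outcomes without changing $\mathbb E[Mv]$. The constraints $c_i,d_i\in[0,1]$ and $c_id_i=0$ define a compact set. Hence every sequence of reduced lotteries has a subsequence converging to a lottery.

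*Necessity.* Let $R$ be admissible, and fix a command of total $W-R$. Suppose $\bar v\le0$; the other case is symmetric, using the upper energy limit. Assumption 4 gives $M|\bar v|\le Mb<1$. For small $\zeta$, the one-step dispatch from $\tilde E[0]=\zeta+M|\bar v|$ to $\tilde E[1]=\zeta$ therefore satisfies (3).

In a realization, the final SOEs are nonnegative with weighted mean $\zeta$. So element $i$ ends in $[0,\zeta W/p_i]$. The uniform lottery over the $M$ allocations used then satisfies

$$|\mathbb E[Mv_i]-M\bar v|\le\zeta W/p_i.$$

Letting $\zeta\to0$ and using compactness shows that the command is balanced.

*Sufficiency.* The Bárány–Grinberg theorem [10] states the following. If $V_0,V_1,\dots$ are subsets of the unit ball of an $N$-dimensional normed space and $0\in\operatorname{conv}V_l$ for all $l$, then one can choose $x_l\in V_l$ so that every partial sum has norm at most $2N$.

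By scaling, every command allowed by (3) is balanced. Let $V_l$ consist of the vectors $\bigl((v_i-\bar v)/\tilde\varepsilon\bigr)_i$ over all allocations of the command at step $l$. These lie in the unit ball of the maximum norm, and balance gives $0\in\operatorname{conv}V_l$. The theorem yields allocations with $|e_i|\le2N\tilde\varepsilon$ at all times. They realize the dispatch once $M$ is large enough that $2N\tilde\varepsilon\le\zeta$.

Finally, admissibility is preserved when $R$ increases. It holds at $R^\star$ because limits of balanced commands are balanced, by compactness. ∎

### B. Proof of Proposition 2

Fix $j$. The $j$th term of (4) is at most $p_j$, so we may assume $R<p_j$. Call element $i$ *heavy* if $p_i\ge p_j$. The command $(W-R-D,D)$ has

$$\bar v=a\Bigl(1-\frac{R+\kappa D}{W}\Bigr).$$

Suppose a lottery never discharges a heavy element, leaves at most $R$ unused on average, and has $\mathbb Ev_i\le\bar v$ for all $i$. The heavy elements then charge at a mean total power of at least $H_j-R$. So $a(H_j-R)\le H_j\bar v$, that is,

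$$RW\ge H_j(R+\kappa D). \tag{11}$$

For $0\le D<p_j-R$, the charging command exceeds $W-p_j$, so no heavy element can discharge. Proposition 1 supplies the required lottery. Letting $D\uparrow p_j-R$ in (11) gives $R\,(W+(\kappa-1)H_j)\ge\kappa p_jH_j$. Hence $R\ge\Lambda$.

Now suppose only net power must be matched and $a<b$. Take $0\le D<(p_j-R)/2$ with $\kappa D\le W-R$, so that $\bar v\ge0$. The net power $Y=W-R-2D$ exceeds $W-p_j$, so again no heavy element discharges.

Realize the one-step dispatch ending at $1-\zeta$. No element ends above 1, so averaging over the control steps gives $\mathbb E[Mv_i]\le M\bar v+\zeta$. In the limit $\zeta\to0$, we obtain a lottery with net power $Y$ and $\mathbb Ev_i\le\bar v$.

Let $D'$ be its random total discharging power. Summing with weights $p_i$ gives

$$aY-(b-a)\,\mathbb ED'\le aY-(b-a)D,$$

so $\mathbb ED'\ge D$. The mean unused rating $W-Y-2\,\mathbb ED'$ is then at most $R$, and (11) holds.

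If the value $D=(W-R)/\kappa$ were below $(p_j-R)/2$, then (11) would give $R\ge H_j\ge p_j$, a contradiction. We may therefore let $D\uparrow(p_j-R)/2$, which yields

$$R\ge\frac{(\kappa/2)\,p_jH_j}{W+(\kappa/2-1)H_j}.$$

This is at least half of the $j$th term of (4). ∎

### C. Proof of Proposition 3

Write $w=(\kappa\Lambda-(\kappa-1)\theta)_+$ and $\xi=Tw/(W-T)$. Then $R_\theta=\Lambda+\theta+\xi$ and $T(w+\xi)=W\xi$. Since $X=m+\theta$,

$$\kappa m+\sigma\le\bigl[\kappa(X-\Lambda)+\Lambda\bigr]+(w+\xi)+(\sigma-R_\theta).$$

Multiply by $T(X)/W$ and use (5), (8) and $T(X)\le T\le W$. The rating left unused under (R1) satisfies

$$I:=T(X)\,q/\nu\le\Lambda+\xi+\sigma-R_\theta=\sigma-\theta. \tag{12}$$

The residual counter power is $m'=(m-p(S))_+$. The residual main power $n'$ is nonnegative, because the large elements take at most $T$ and (8) gives $n\ge(W-\sigma)/\kappa\ge T$. Counting unused rating,

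$$m'+n'=W-T-\sigma+I+(p(S)-m)_+.$$

If $p(S)\le m$, then (12) gives $m'+n'\le W-T-\theta$. Otherwise $m'=0$, and $p(S)-m\le\theta$ gives $n'\le W-T$. In both cases, Property 1 applies to the small elements. ∎

### D. Proof of Theorem 1

We use the following *completion step*. Suppose random powers for the large elements give each of them the mean increment $\bar v$. Suppose also that every residual command is balanced for the small elements alone. Using those balancing lotteries conditionally gives all small elements the same mean increment, and by (2) it equals $\bar v$. The original command is then balanced.

Both kinds of residual command in Proposition 3 qualify. The first is balanced by Property 1, Proposition 1 and scaling. The second is balanced by sharing power in proportion to ratings.

**(a)** By Proposition 2 and Property 1, it remains to show that $3\Lambda$ is admissible when $p_{\max}>3\Lambda$.

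Take $\theta=2\Lambda$, so that $R_\theta=3\Lambda$, and consider a command with $\sigma=3\Lambda$. By (5), $(\kappa+1)T\le W$. Hence $\sigma<p_{\max}\le T\le W-\kappa T$, and Proposition 3 applies.

Partition the large elements with $p_i\le X$ into the smallest possible number $h$ of sets, each of total rating at most $X$. Choose each set $S$ with probability $q/J_S$, and choose the empty set with the remaining probability.

We must check that these probabilities sum to at most 1. For $h\le1$, this follows from $q\le\nu\le J_S$. For $h\ge2$, any two sets have total rating above $X$, so $hX<2T$. Moreover, by (7) and (9),

$$J_SX\ge\nu X+\mu m=\tilde\varepsilon m+2\nu\Lambda\ge\tfrac23\,qW.$$

Therefore

$$\sum_S\frac q{J_S}\le\frac{3hX}{2W}<\frac{3T}{W}\le1.$$

For an element of $S$, the mean change of deviation in the counter direction is

$$\frac q{J_S}(J_S-q)-\Bigl(1-\frac q{J_S}\Bigr)q=0.$$

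Elements under (R1) have no change of deviation. The completion step and Proposition 1 now prove (a).

**(b)** Let $p=p_{\max}$ and $R=\Lambda+\theta$. We may assume $R<p$, so exactly one element is large. By (4),

$$p\bigl(\kappa p-(\kappa-1)\Lambda\bigr)\le\Lambda W,\qquad\text{and hence}\qquad p-\Lambda\le\frac{W-p}{\kappa}. \tag{13}$$

Consider a command with $\sigma=R$.

If $m+R<p$, let the large element follow. Its power is at most $n$. By (8) and (13), it leaves at most $p(\kappa p-(\kappa-1)R)/W\le\Lambda$ unused. The residual total is thus at most $W-p-\theta$, and the completion step applies.

If $m+R\ge p$, then $n\le W-p$. Also $m\le W-p$, since otherwise (13) gives $n<p-R<(W-p)/\kappa<m/\kappa$, contradicting (8).

Let the large element either charge at $\min\{p,P_\mathrm{c}\}$ or discharge at $\min\{p,P_\mathrm{d}\}$. In each case, the residual command has total $W-p-R$ or is one-sided with size at most $W-p$. The first choice gives the large element an increment of at least $\bar v$, and the second gives at most $\bar v$. Some mixture has mean $\bar v$, and the completion step applies.

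**(c)** Identical elements have $\Lambda=p_{\max}$, so (a) gives $R^\star=\Lambda$.

For the second claim, take one element of integer rating $p\ge5$, and add unit elements until $W=\lceil\kappa p^2\rceil$. Then $\Lambda=1$ and $R^\star\le3$.

Consider the command of total $W-R^\star$ with $P_\mathrm{d}=p-4+s$, where $0<s<1$. Since $P_\mathrm{d}<p-R^\star$, the large element cannot discharge. At least $p-3$ unit elements therefore discharge, and they leave at least $1-s$ unused. The large element leaves at most $R^\star-1+s$ unused. The calculation behind (11) now gives

$$(R^\star-1+s)\,W\ge p\,(R^\star+\kappa P_\mathrm{d})\ge\kappa p(p-4).$$

Letting $s\to0$ yields $R^\star\ge1+\kappa p(p-4)/W$, which tends to 2 as $p\to\infty$.

**(d)** We reduce from PARTITION, which is NP-complete [11]. Given positive integers $z_1,\dots,z_r$ with sum $2Z$, it asks whether some subset sums to $Z$. Set

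$$u=\lfloor\kappa\rfloor+1\ge3,\qquad p=\frac{u}{u-\kappa}\ge u,\qquad R=p-1.$$

The fleet consists of *item elements* of ratings $z_i/Z$, a further $u-2$ unit elements, and one large element of rating $p$. Then $W=u+p$ and $W-R=u+1$. Put $\lambda=W/p=u+1-\kappa$, so that $1<\lambda\le2\le\kappa$.

Suppose a partition exists. Operate each half as a single unit element, which gives $u$ units. Consider a command of total $u+1$.

- If both powers are at least 1, both are at most $u\le p$. The large element can take either power in full while the units share the other. As in (b), a mixture balances the command.
- Otherwise $m<1$, because $n\ge(u+1)/\kappa>1$. Let the large element follow. Its power $y\le n$ satisfies
$$y\ge\frac{u+1-\kappa m}{\lambda}=1+\frac{\kappa(1-m)}{\lambda}\ge2-m.$$
A uniformly random unit takes $m$, and the other units share $n-y\le u-1$ equally. Symmetry and the completion step show that the command is balanced.

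Thus $R^\star\le R$.

Conversely, suppose $R^\star\le R$. For commands of total $u+1$ with $P_\mathrm{d}<1$, the large element cannot discharge. Let $P_\mathrm{d}\uparrow1$. By the compactness fact in Appendix A, the command $(u,1)$ has a balancing lottery in which the large element never discharges.

For this command, $\bar v=a/p$. The large element therefore has mean charging power 1 and mean unused rating $p-1=R$. Since every outcome leaves exactly $R$ unused, all other elements run at full power in every outcome of positive probability.

As $\bar v<a$, the first item element discharges in some such outcome. The discharging elements there have total rating exactly 1, so they include none of the $u-2$ added unit elements. They define a partition. ∎

### E. Proof of Theorem 2

For $\theta=3\Lambda$, inequality (5) gives (10), and (6) gives $R_\theta=4\Lambda$. Now fix any $\theta$ satisfying (10). We show that the SSC always produces an allocation and keeps $|e_i|\le\frac32\tilde\varepsilon$ for every $i$. Together with (3), this proves realizability.

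*1) Allocations.* If the test in step 2 succeeds, the large elements take main power $T|\bar v|/\nu\le n$ and leave at most $\sigma-\theta$ unused. The residual total is at most $W-T-\theta$, so Property 1 applies.

Otherwise, call the step *tight*. Then $\nu(\sigma-\theta)<Tq$. Since $\sigma\ge R_\theta>\theta$, a large element exists, so $T>\theta$. Using $q\le\nu$ and (10),

$$\sigma<T+\theta<2T\le W-\kappa T,$$

so Proposition 3 applies. Substituting $\nu\sigma<\nu\theta+Tq$ in (7) also gives

$$q<\frac{\tilde\varepsilon m+\nu\theta}{W-T}\le\frac{\tilde\varepsilon X}{W-T}. \tag{14}$$

*2) Correction on selection.* Define

$$g=a\Bigl(1-\frac{\theta}{W-T}\Bigr)\le\frac{\tilde\varepsilon}{2}.$$

We claim that $J_S-q\ge g$ whenever $S\ne\emptyset$. If $m\ge p(S)$, then $J_S-q\ge\mu\ge a$. Otherwise, $p(S)\le T$ and $\kappa T\le W-T$ give

$$J_S\ge\nu+\frac{am}{T}\ge\nu+\frac{\tilde\varepsilon m}{W-T}.$$

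By (14), $J_S-q\ge\nu\bigl(1-\theta/(W-T)\bigr)\ge g$.

*3) Drift while waiting.* Fix a large element $i$. Divide time into *epochs*, ending an epoch whenever $i$ is moved to the back of the queue. The sign of $e_i$ is the same at the start of every step in an epoch.

Consider an epoch with $e_i<0$. The deviation can decrease only in a tight step in which the counter direction is charging, $p_i\le X$, and $i\notin S$. Number these steps $t=1,\dots,r$, and suppose there is at least one. Let $s_t$ be the total rating selected ahead of $i$ in step $t$.

Element $i$ is a candidate but does not fit, so

$$s_t+p_i>X_t\ge p_i.$$

In particular, $s_t>0$. A selected element moves behind $i$ and stays there for the rest of the epoch. Hence $\sum_ts_t\le T-p_i$.

For $t<r$, take an element $j$ counted in $s_{t+1}$. It has not been moved during the epoch, because it is still ahead of $i$. So in step $t$ it was also ahead of $i$, had negative deviation, and was not selected. It therefore failed to fit, which gives

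$$X_t<s_t+p_j\le s_t+s_{t+1}.$$

Adding these inequalities and $X_r<s_r+p_i$ yields

$$\sum_tX_t<2(T-p_i)+p_i<2T-\theta.$$

By (14) and (10), the total decrease of $e_i$ during the epoch is at most

$$\frac{\tilde\varepsilon(2T-\theta)}{W-T}=a\,\frac{2\kappa T-\kappa\theta}{W-T}\le g. \tag{15}$$

*4) Large elements.* We show by induction that every epoch with $e_i<0$ starts with $e_i\ge-\tilde\varepsilon$.

- At time zero, this follows from the bound on the initial spread.
- If the previous epoch had $e_i\ge0$, it holds because one step changes $e_i$ by at most $\tilde\varepsilon$.
- If the previous epoch had $e_i<0$, that epoch ended with the selection of $i$. By part 2 and (15), the new epoch starts no lower than the previous one.

With (15), this gives $e_i\ge-\tilde\varepsilon-g\ge-\frac32\tilde\varepsilon$ at all times. Parts 2 and 3 are unchanged when the directions are exchanged, so also $e_i\le\frac32\tilde\varepsilon$.

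*5) Small elements.* Since $\sum_ip_ie_i=0$, the weighted mean deviation of the small elements has magnitude at most

$$\frac{T}{W-T}\cdot\frac32\tilde\varepsilon\le\frac38\tilde\varepsilon.$$

Their spread stays at most $\tilde\varepsilon$ by Property 1. Each of them therefore satisfies $|e_i|\le\frac{11}8\tilde\varepsilon<\frac32\tilde\varepsilon$. ∎

## References

[1] M. Elsaadany and M. R. Almassalkhi, "Making aggregations reliable: Realizability guarantees for battery fleets with heterogeneous power and energy limits," arXiv:2606.01562, 2026.

[2] M. Elsaadany, M. R. Almassalkhi, and S. H. Tindemans, "Linear aggregate model for realizable dispatch of homogeneous energy storage," *IEEE Control Systems Letters*, vol. 9, pp. 1267–1272, 2025.

[3] F. L. Müller, J. Szabó, O. Sundström, and J. Lygeros, "Aggregation and disaggregation of energetic flexibility from distributed energy resources," *IEEE Transactions on Smart Grid*, vol. 10, no. 2, pp. 1205–1214, 2019.

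[4] R. R. Appino, V. Hagenmeyer, and T. Faulwasser, "Towards optimality preserving aggregation for scheduling distributed energy resources," arXiv:1906.09183, 2019.

[5] M. P. Evans, S. H. Tindemans, and D. Angeli, "Flexibility framework with recovery guarantees for aggregated energy storage devices," arXiv:2110.08549, 2021.

[6] Z. Li, Q. Guo, H. Sun, and J. Wang, "Sufficient conditions for exact relaxation of complementarity constraints for storage-concerned economic dispatch," *IEEE Transactions on Power Systems*, vol. 31, no. 2, pp. 1653–1654, 2016.

[7] N. Nazir and M. Almassalkhi, "Guaranteeing a physically realizable battery dispatch without charge-discharge complementarity constraints," *IEEE Transactions on Smart Grid*, vol. 14, no. 3, pp. 2473–2476, 2023.

[8] H. Aziz, X. Lu, M. Suzuki, J. Vollen, and T. Walsh, "Fair lotteries for participatory budgeting," arXiv:2404.05198, 2024.

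[9] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Mathematical Programming*, vol. 133, pp. 1–23, 2012.

[10] I. Bárány and V. S. Grinberg, "On some combinatorial questions in finite-dimensional spaces," *Linear Algebra and its Applications*, vol. 41, pp. 1–9, 1981.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.
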